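\documentclass[envcountsect,envcountsame,oribibl]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[right=3.5cm,left=3.5cm]{geometry}

\newcommand{\JL}{{\sf JL}}
\newcommand{\LP}{{\sf LP}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\kk}{{\sf k}}
\newcommand{\sk}{{\sf s}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\title{An Exponential Lower Bound for Justification Tableaux with Cut and Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how many formulas a proof in justification logic must contain. For every extension of {\sf J} by any of the axioms jT, jD, j4, jB and j5, we give theorems of length $O(n)$ whose tableau proofs contain at least $2^{n-2}$ different formulas $t:A$, even if unrestricted cut, lemmas and substitution are allowed. The constant specification must be closed under substitution. It must also have either a constant for all tautologies, or constants for the axioms K and S that meet a syntactic condition; the total specification over the usual Hilbert axioms meets it. The bound uses no complexity assumption and holds for substitution Frege proofs as well. For {\sf J}, {\sf JT}, {\sf J4} and \LP, with a specification generated by formulas of bounded length, cut-free tableaux match it up to a constant factor in the exponent.
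\end{abstract}

\section{Introduction}

In justification logics the modal box is replaced by terms, and $t:A$ says that the term $t$ is a reason for $A$. The main example is Artemov's Logic of Proofs \LP~\cite{Artemov}. Extending work of Renne \cite{Renne} and Finger \cite{Finger}, Ghari \cite{Ghari14} gave two tableau systems for each of the standard justification logics. The first is cut-free. The second has an analytic cut and a subformula property, but a formula may have infinitely many subformulas in the relevant sense. For finite constant specifications he later reduced them to a finite set \cite{Ghari16}. For the usual infinite specifications, on the other hand, every formula counts as a subformula of every other. One may therefore ask whether better rules, or a better notion of subformula, could confine proofs to a small set of formulas, or at least to a small set of schemes.

Earlier work gives a conditional answer. Under standard assumptions on the specification, derivability in {\sf J} and \LP\ is $\Pi^p_2$-complete \cite{Kuznets,Milnikel,BussKuznets,Achilleos}, so proofs of polynomial size do not always exist unless ${\rm NP}={\rm coNP}$. For modal and intuitionistic logics, Hrube\v{s} \cite{Hrubes} proved unconditional exponential bounds for Frege and extended Frege proofs. Je\v{r}\'abek \cite{Jerabek09} extended them, and showed that the hard formulas become easy once the substitution rule is added. To our knowledge, no unconditional superpolynomial bound for proofs with substitution is known for classical logic, intuitionistic logic or {\sf S4}, and none was known for {\sf J} or \LP.

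We prove such a bound for justification logics. It holds for the two classes of substitution-closed constant specifications in Definition \ref{def:cs}, which we call \emph{combinatory} and \emph{full}. The first contains the total specification over the usual Hilbert axioms. The second contains the unrestricted specification of \cite{Ghari14}.

In the first part (Section \ref{sec:lower}) we construct theorems of length $O(n)$ that need $2^{n-2}$ different formulas $t:A$ in any proof with cut, lemmas and substitution (Theorems \ref{thm:main} and \ref{thm:full}). All tautologies are available as axioms, so the difficulty does not come from propositional reasoning. Substitution is the real obstacle: the obvious hard formulas need $2^n$ formulas $t:A$ without it and only $O(n)$ with it (Theorem \ref{thm:speedup}).

In the second part (Section \ref{sec:upper}) we show that the bound is sharp up to the constant in the exponent for {\sf J}, {\sf JT}, {\sf J4} and \LP\ with bounded combinatory specifications. In this setting both systems of \cite{Ghari14} are, in the worst case, within a polynomial of tableaux with cut, lemmas and substitution.

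\section{Justification logics}\label{sec:logics}

We use the syntax of \cite{Ghari14}. Terms are formed from variables and constants by $\cdot$ and $+$, and by $!$, $\bar{?}$, $?$ when the logic has the corresponding axiom. Formulas are given by
\[ A ::= p \mid \bot \mid \neg A \mid A\to A \mid t:A. \]
We write $A\wedge B$ for $\neg(A\to\neg B)$ and $A\vee B$ for $\neg A\to B$. The length $|A|$ is the number of symbols in $A$, each variable or constant counting once. An \emph{assertion} is a formula of the form $t:A$. A \emph{substitution} replaces propositional variables by formulas and justification variables by terms.

\begin{definition}
The axioms of {\sf J} are all tautologies and the schemes
\begin{description}
\item[Sum.] $s:A\to(s+t):A$ and $s:A\to(t+s):A$,
\item[jK.] $s:(A\to B)\to(t:A\to s\cdot t:B)$.
\end{description}
By \JL\ we mean {\sf J} together with any selection of the schemes
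\[\begin{array}{lll}
\mbox{\bf jT. } t:A\to A,\quad & \mbox{\bf jD. } t:\bot\to\bot,\quad & \mbox{\bf j4. } t:A\to{!t}:t:A,\\[2pt]
\mbox{\bf jB. } \neg A\to\bar{?}t:\neg t:A,\quad & \mbox{\bf j5. } \neg t:A\to{?t}:\neg t:A.\quad &
\end{array}\]
The logic \LP\ is {\sf JT4}. A \emph{constant specification} $\CS$ is a set of formulas $c_m:\cdots:c_1:A$, with $m\geq1$, the $c_j$ constants and $A$ an axiom, which is closed under deleting $c_m$ when $m\geq 2$. The theorems of $\JL_\CS$ are obtained from the axioms and the members of $\CS$ by Modus Ponens. We say that $c$ \emph{justifies} $H$ if $c:H\in\CS$.
\end{definition}

A \emph{list} is a formula $A_1\to(A_2\to\cdots(A_m\to q)\cdots)$, where $m\geq0$ and $q$ is a propositional variable. It has \emph{entries} $A_1,\ldots,A_m$, \emph{height} $m$ and \emph{tail} $q$, and we write it as $[A_1,\ldots,A_m]$ when the tail is understood. If some substitution instance of $A$ is a list, then $A$ is a list. We name the two schemes
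\[ {\rm K}.\ A\to(B\to A),\qquad {\rm S}.\ (A\to(B\to C))\to((A\to B)\to(A\to C)). \]
No formula is an instance of both, since this would require $A\to(B\to C)=A\to C$. In an instance of either scheme, the consequent is longer than the antecedent and determines it.

\begin{definition}\label{def:cs}
A constant specification is \emph{schematic} if it is closed under substitution. A schematic specification is
\begin{enumerate}
\item \emph{combinatory} if there are constants $\kk$ and $\sk$, possibly equal, such that $\kk$ justifies all instances of {\rm K}, $\sk$ justifies all instances of {\rm S}, and every implication justified by $\kk$ or $\sk$ whose antecedent is a list is an instance of {\rm K} or {\rm S};
\item \emph{full} if some constant justifies all tautologies;
\item \emph{bounded} if, for some $d$, each of its members is an instance of a member of length at most $d$.
\end{enumerate}
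\end{definition}

\begin{example}\label{ex:cs}
Suppose that the propositional axioms which constants may justify are K, S and some of
\[\begin{array}{c}
(\neg B\to\neg A)\to(A\to B),\qquad (\neg B\to\neg A)\to((\neg B\to A)\to B),\qquad \neg\neg A\to A,\\[2pt]
((A\to\bot)\to\bot)\to A,\qquad \bot\to A,\qquad \neg A\to(A\to\bot),\qquad (A\to\bot)\to\neg A.
\end{array}\]
These are what we call the usual Hilbert axioms; they include the systems of {\L}ukasiewicz, Mendelson and Church. No instance of a displayed scheme or of a justification axiom has a list as its antecedent. Hence every schematic specification over these axioms in which each axiom has a constant is combinatory. In particular this holds for the total specification, where every constant justifies every axiom. Its version without iterated constants is also bounded.

Over any other set of axioms containing K and S, a schematic specification is combinatory if K and S have constants that justify nothing else. Finally, the unrestricted necessitation rule of \cite{Ghari14} gives a full specification.
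\end{example}

\begin{definition}
A \emph{substitution proof} in $\JL_\CS$ is a finite sequence $\pi$ of formulas, each of which is an axiom, is a member of $\CS$, follows from earlier lines by Modus Ponens, or is a substitution instance of an earlier line. It is a proof of its last line. We write $\Sigma(A)$ for the set of assertions that are subformulas of $A$, and $\Sigma(\pi)$ for the union of these sets over the lines of $\pi$.
\end{definition}

The number $|\Sigma(\pi)|$ is a lower bound on the size of $\pi$, even if repeated subformulas are stored only once. For schematic $\CS$, a lower bound on $|\Sigma(\pi)|$ also applies to extended Frege proofs. Indeed, replacing the extension variables by their definitions turns the extension axioms into tautologies and does not increase the number of assertions.

\section{Tableaux}\label{sec:tableaux}

Table \ref{table:rules} collects the rules of \cite{Ghari14}. A branch is closed if it contains $\bot$, a pair $A,\neg A$, or the negation of a member of $\CS$. A proof of $F$ is a tableau with root $\neg F$ all of whose branches are closed.

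\begin{table}[ht]
\centering\renewcommand{\arraystretch}{2.6}
\begin{tabular}{|ccc|}
\hline
$\dfrac{\neg\neg A}{A}\,(F\neg)$ & $\dfrac{\neg(A\to B)}{A,\ \neg B}\,(F{\to})$ & $\dfrac{A\to B}{\neg A\mid B}\,(T{\to})$\\
$\dfrac{\neg (t+s):A}{\neg t:A,\ \neg s:A}\,(F+)$ & $\dfrac{\neg s\cdot t:B}{\neg s:(A\to B)\mid\neg t:A}\,(F\cdot)$ & $\dfrac{s:(A\to B),\ t:A}{s\cdot t:B}\,(T\cdot)$\\
 & $\dfrac{}{A\mid\neg A}\,(cut)$ & \\[4pt] \hline
jT: $\dfrac{t:A}{A}\,(T{:})$ & jD: $\dfrac{}{\neg t:\bot}$ or $\dfrac{t:\bot}{\bot}$ & j4: $\dfrac{\neg{!t}:t:A}{\neg t:A}\,(F!)$\\
jB: $\dfrac{\neg\bar{?}t:\neg t:A}{A}$ & j5: $\dfrac{\neg{?t}:\neg t:A}{t:A}$ & \\[4pt] \hline
\end{tabular}\vspace{0.3cm}
\caption{Tableau rules. The lower rules are present only with the indicated axiom.}\label{table:rules}
\end{table}

The $\JL_\CS$-tableaux omit $(T\cdot)$ and $(cut)$. The $\JL^{\mathcal T}_\CS$-tableaux omit $(F\cdot)$, split $(F+)$ into two rules, and restrict $(T\cdot)$ and $(cut)$ to generalized subformulas of the root. These include all subformulas of members of $\CS$. If $\CS$ is combinatory or full, it contains an assertion $c:(A\to(A\to A))$ for every $A$, so the restriction is void. Our lower bounds hold for the following extension of both systems.

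\begin{definition}
An \emph{extended tableau proof} of $F$ is a sequence of tableau proofs of formulas $F_1,\ldots,F_m=F$. They may use all the rules for \JL\ in Table \ref{table:rules} without restriction. In addition, any substitution instance of $F_j$ may be added to any branch of a later tableau.
\end{definition}

\begin{lemma}\label{lem:sim}
An extended tableau proof of $F$ can be turned into a substitution proof of $F$ all of whose assertions occur in the given tableaux.
\end{lemma}
\begin{proof}
Treat the tableaux in order. For the tableau of $F_j$, collect the instances of justification axioms that correspond to its rule applications, the members of $\CS$ used to close branches, and the instances of earlier $F_i$ that it uses. These formulas contain no new assertions, and each can be written down as a line. Regard assertions as atoms. A Boolean valuation satisfying the collected formulas and $\neg F_j$ would satisfy a whole branch, which is impossible. So $F_j$ follows from them by one tautology and Modus Ponens.\qed
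\end{proof}

One may also add finitely many schematic rules, provided that for each of them the formula ``the premises imply one of the branches'' is a theorem. These theorems can be proved once and then used by substitution, so the number of assertions changes only by an additive constant.

\section{Lower bounds}\label{sec:lower}

Throughout this section $\CS$ is schematic.

\subsection{Derivations}

We use a variant of the calculus of assertions that goes back to Mkrtychev \cite{Mkrtychev} and Krupski \cite{Krupski}.

\begin{definition}
A \emph{derivation} is a finite tree of assertions. Each node is either a leaf marked as a \emph{hypothesis}, or the conclusion of one of the \emph{steps}
\[ \frac{}{P}\,(ax),\qquad \frac{s:(A\to B)\quad t:A}{s\cdot t:B}\,(\cdot),\qquad \frac{s:A}{(s+t):A}\,(+),\qquad \frac{t:A}{(s+t):A}\,(+). \]
In $(ax)$, $P$ is a member of $\CS$ or any assertion whose term has the form $!t$, $\bar{?}t$ or $?t$; such a node is an \emph{initial node}. A derivation is \emph{from} $\Gamma$ if its hypotheses belong to $\Gamma$.
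\end{definition}

If $\D$ is a derivation and $\sigma$ is a substitution, then $\D\sigma$ is a derivation with the same steps. If $t$ contains no unary operation and $t:A$ is derivable from a finite set $\Gamma$, then $\bigwedge\Gamma\to t:A$ is a theorem of $\JL_\CS$, by jK and Sum.

Fix a substitution proof $\pi$ and put $\Sigma=\Sigma(\pi)$. For $X\subseteq\Sigma$ and a valuation $V$ of the propositional variables, define $X,V\Vdash A$ by the Boolean clauses and
\[ X,V\Vdash t:A \quad\mbox{iff}\quad t:A\in X \mbox{ and } X,V\Vdash A. \]
Call $X$ \emph{closed} if it contains the conclusion of every step whose premises are in $X$ and whose conclusion is in $\Sigma$. The forcing clause is Mkrtychev's. Closing a set only within the formulas of a given proof is a familiar device in lower bounds for non-classical logics; see \cite{Jerabek25}.

\begin{lemma}\label{lem:axioms}
If $X$ is closed, and $A$ is an axiom or a member of $\CS$ with $\Sigma(A)\subseteq\Sigma$, then $X,V\Vdash A$.
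\end{lemma}
\begin{proof}
Tautologies, jT and jD hold by the definition of $\Vdash$. Sum and jK hold by closure under $(+)$ and $(\cdot)$. The consequent of an instance of j4, jB or j5 is an assertion $t':A'$ that lies in $X$ by $(ax)$. In each case the antecedent forces $A'$ to be true; for jB this is because $t:A$ is false whenever $A$ is. For $c_m:\cdots:c_1:A\in\CS$, each $c_j:\cdots:c_1:A$ lies in $X$ by $(ax)$, and is true by induction on $j$.\qed
\end{proof}

Without the substitution rule, this lemma already gives an exponential bound. The hypotheses below create $2^n$ cases in the manner of Milnikel \cite{Milnikel}. We write $s^mt$ for $s\cdot(s\cdot(\cdots(s\cdot t)))$ with $m$ occurrences of $s$; otherwise $\cdot$ associates to the left.

\begin{theorem}[Speed-up]\label{thm:speedup}
Suppose that $\kk$ justifies all instances of {\rm K}. Every proof of
\[ z:p\wedge\bigwedge_{i=1}^n(x_i:p\vee x_i:\neg\neg p)\ \to\ ((\kk^nz)\cdot x_1\cdots x_n):p \]
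that does not use substitution contains at least $2^n$ assertions. There is a substitution proof with $O(n)$ assertions.
\end{theorem}
\begin{proof}
Let $P$ be the consequent, and let $\pi$ be a proof without substitution. Choose $A_i\in\{p,\neg\neg p\}$ for each $i$. Let $X$ be the least closed set containing $z:p$ and all $x_i:A_i$, and let $V(p)=1$. By Lemma \ref{lem:axioms} every line is true, so $P\in X$. Thus $P$ has a derivation from these hypotheses that lies inside $\Sigma$. It must contain $\kk^nz:[A_1,\ldots,A_n]$, and there are $2^n$ such assertions.

With substitution, first prove $z:p\wedge\bigwedge_i x_i:q_i\to P$, using $n$ instances of K and $2n$ of jK. Then, for $i=1,\ldots,n$, substitute $p$ and $\neg\neg p$ for $q_i$ in the current formula, and combine the two results propositionally.\qed
\end{proof}

The second proof never mentions the $2^n$ assertions that the first must contain. The next lemma says what a substitution proof still has to do: it assembles a derivation by taking instances of pieces, and it can join two pieces only at an assertion that it mentions.

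\begin{lemma}[Grafting Lemma]\label{lem:graft}
Let $\pi$ be a substitution proof of $F$, and let $\Sigma=\Sigma(\pi)$. Let $\G$ be a class of derivations such that, for every substitution $\sigma$:
\begin{description}
\item[G1.] If $\D$ has at most one step and all its nodes are in $\Sigma$, then $\D\sigma\in\G$.
\item[G2.] Suppose that $\D$ arises by grafting derivations $\D_1,\ldots,\D_m$, whose roots are in $\Sigma$, onto hypotheses of $\D_0$. If $\D_0\sigma,\ldots,\D_m\sigma\in\G$, then $\D\sigma\in\G$.
\end{description}
Let $\Gamma\subseteq\Sigma$, and let $X$ be the set of members of $\Sigma$ that have a derivation from $\Gamma$ in $\G$. Then $\Gamma\subseteq X$, and $X,V\Vdash F$ for every $V$.
\end{lemma}
\begin{proof}
For $Y\subseteq\Sigma$, let $\cl_\sigma(Y)$ be the set of $P\in\Sigma$ that have a derivation $\D$ from $Y$ with $\D\sigma\in\G$. The other nodes of $\D$ need not be in $\Sigma$. Call $Y$ \emph{$\sigma$-stable} if $\cl_\sigma(Y)=Y$. By G1, $Y\subseteq\cl_\sigma(Y)$, and every $\sigma$-stable set is closed. By G2, $\cl_\sigma(Y)$ is $\sigma$-stable.

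We show by induction along $\pi$ that every line is true in $Z,V$, for all $\sigma$, all $\sigma$-stable $Z$ and all $V$. The lemma is the case $Z=X=\cl_{\rm id}(\Gamma)$. Axioms and members of $\CS$ are covered by Lemma \ref{lem:axioms}, and Modus Ponens preserves truth.

Consider a line $L\theta$ obtained from an earlier line $L$. Let $\rho$ be the substitution with $A\rho=(A\theta)\sigma$, and put
\[ Y=\{P\in\Sigma(L)\mid P\theta\in Z\},\qquad Z'=\cl_\rho(Y). \]
We claim that, for $P\in\Sigma(L)$,
\begin{equation}\label{eq:pullback}
P\in Z'\quad\mbox{iff}\quad P\theta\in Z.
\end{equation}
If $P\theta\in Z$, then $P\in Y\subseteq Z'$. Conversely, let $\D$ derive $P$ from $Y$, with $\D\rho\in\G$. Then $\D\theta$ derives $P\theta$ from $Z$, and $(\D\theta)\sigma\in\G$. Moreover $P\theta\in\Sigma$, because it is a subformula of the line $L\theta$. Hence $P\theta\in\cl_\sigma(Z)=Z$.

Let $V'(q)=1$ iff $Z,V\Vdash q\theta$. By (\ref{eq:pullback}) and induction on the subformulas $A$ of $L$, we have $Z',V'\Vdash A$ iff $Z,V\Vdash A\theta$. Since $Z'$ is $\rho$-stable, the induction hypothesis gives $Z',V'\Vdash L$. Therefore $Z,V\Vdash L\theta$.\qed
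\end{proof}

\subsection{Combinatory constant specifications}

Let $\CS$ be combinatory, and let $e$ be the term $\kk+\sk$. For $n\geq1$ and $1\leq i\leq n$, take distinct justification variables $z,x_i,y_i,w_i$, and put
\[\begin{array}{ll}
\Gamma_i^0=\{x_i:((p\to p)\to p),\ y_i:(p\to p)\},\qquad & \Gamma_i^1=\{x_i:p,\ w_i:p\},\\[4pt]
t_0=e^2z, & u_i=e\cdot(y_i+e\cdot w_i),\\[4pt]
t_i=\bigl(e^2((e^4t_{i-1})\cdot x_i)\bigr)\cdot u_i, & v=e^{2n}z,\\[4pt]
r=(e\cdot t_n)\cdot e, & T=r\cdot v.
\end{array}\]
The hard formula, of length $O(n)$, is
\[ F_n\ =\ z:p\wedge\bigwedge_{i=1}^n\Bigl(\bigwedge\Gamma_i^0\vee\bigwedge\Gamma_i^1\Bigr)\ \to\ T:p. \]
For $b\in\{0,1\}^n$, let $\Gamma_b=\{z:p\}\cup\bigcup_i\Gamma_i^{b_i}$.

The idea is as follows. From $\Gamma_b$, the term $t_n$ justifies a list $[A,B]$ in which the shape of $A$ records $b$, while $B$ is arbitrary and is carried along unchanged from the start. The term $r$ then forces $B$ to be built from $A$. So every assertion along the way records $b$, including the earliest ones, and there is no cheap place to join two pieces.

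Fix $b$, and say that $t$ \emph{yields} $A$ if $t:A$ is derivable from $\Gamma_b$. A variable yields only what $\Gamma_b$ assigns to it. If a list is derived for $t$, then by Definition \ref{def:cs} a step to $e\cdot t$ transforms it by one of two \emph{moves}, both of which keep the tail:
\[ {\rm K}:\ [\ldots]\mapsto[D,\ldots]\ \ \mbox{with $D$ arbitrary},\qquad {\rm S}:\ [A,B,\ldots]\mapsto[A\to B,A,\ldots]. \]
The move S needs height at least $2$. A step to $t\cdot u$ deletes the first entry, which must be yielded by $u$; we call this a \emph{pop}. In particular, $u_i$ yields exactly the formulas
\begin{equation}\label{eq:u}
C\to(p\to p)\ \ \mbox{if $b_i=0$},\qquad\qquad C\to(C'\to p)\ \ \mbox{if $b_i=1$},
\end{equation}
where $C$ and $C'$ are arbitrary.

In a derivation of $T:p$, call the path from $z$ through $t_0,\ldots,t_n$ and $r$ to $T$ the \emph{trunk}. All its nodes carry lists with tail $p$. The segment from $t_{i-1}$ to $t_i$ is the $i$th \emph{block}. It consists of four moves $m_1,\ldots,m_4$, a pop by $x_i$, two moves $m_5,m_6$, and a pop by $u_i$.

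\begin{lemma}\label{lem:block}
In a derivation from $\Gamma_b$, the $i$th block contains at least two moves {\rm K}. If it contains exactly two and starts with $[A,B]$, then one of the following holds.
\begin{enumerate}
\item[(a)] $b_i=0$, the moves are {\rm KKSS\,SS}, and the result is $[(p\to p)\to A,\ B]$.
\item[(b)] $b_i=1$, the moves are {\rm KSSK\,SS}, and the result is $[((p\to A)\to p)\to(p\to A),\ B]$.
\item[(c)] The result is $[A',B']$ with $|A'|>|B'|$.
\end{enumerate}
For all $A$ and $B$, the block in (a) can be carried out if $b_i=0$, and the block in (b) if $b_i=1$.
\end{lemma}
\begin{proof}
Both moves put the former first entry in second place. Hence:
\begin{quote}
$(*)$ If the second of two consecutive moves is S, it produces the first entry $C\to C'$, where $C$ is the first entry between the moves and $C'$ is the first entry before them.
\end{quote}
Suppose that $m_4={\rm S}$. Then $x_i$ pops an implication, so $b_i=0$ and the popped formula is $(p\to p)\to p$. By $(*)$, the first entry is $p$ after $m_2$ and $p\to p$ after $m_3$. Since S always produces an implication, $m_2={\rm K}$. If $m_3={\rm S}$, then by $(*)$ the first entry after $m_1$ is $p$, so $m_1={\rm K}$. Thus either $m_4={\rm K}$, or the first four moves are KKSS, KKKS or SKKS. So they contain a K, and they contain exactly one only if they are SSSK.

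Let $U$ be the first entry after the first pop. If $m_6={\rm S}$, then by $(*)$ the formula popped by $u_i$ has consequent $U$. By (\ref{eq:u}), $U$ then has consequent $p$, and $U=p\to p$ if $b_i=0$. After SSSK and a pop, the consequent of $U$ is the implication produced by $m_1$. So in that case $m_6={\rm K}$. This proves the first claim.

It also shows that a block with exactly two moves K is one of the six in Table \ref{table:blocks}. The table is computed directly, using the fact that SS followed by a pop sends $[U,U',\ldots]$ to $[U\to U',\ldots]$. The last four rows satisfy (c). In the first row $m_4={\rm S}$, so $b_i=0$ and the formula $(E\to D)\to E$ popped by $x_i$ is $(p\to p)\to p$. This gives (a). In the second row $U=(D\to A)\to D$ has consequent $p$ and differs from $p\to p$. So $D=p$ and $b_i=1$, which gives (b).

For the last claim, let every move K push $p$. In (a) the popped formulas are $(p\to p)\to p$ and a formula with consequent $p\to p$. In (b) they are $p$ and a formula with consequent $(p\to A)\to p$. These are yielded by $x_i$ and $u_i$ respectively.\qed
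\end{proof}

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
~Moves & ~After the first pop & ~Result\\ \hline
~KKSS\,SS~ & ~$[E\to D,\ A,\ B]$ & ~$[(E\to D)\to A,\ B]$\\
~KSSK\,SS & ~$[(D\to A)\to D,\ D\to A,\ B]$~ & ~$[((D\to A)\to D)\to(D\to A),\ B]$~\\
~SKSK\,SS & ~$[D\to G_1,\ D,\ A]$ & ~$[(D\to G_1)\to D,\ A]$\\
~SSKK\,SS & ~$[D,\ G_2,\ G_1]$ & ~$[D\to G_2,\ G_1]$\\
~SKKS\,SS & ~$[E,\ G_1,\ A]$ & ~$[E\to G_1,\ A]$\\
~SSSK\,SK & ~$[G_3,\ G_2]$ & ~$[G_3\to G_2,\ G_3]$\\ \hline
\end{tabular}\vspace{0.3cm}
\caption{Blocks starting with $[A,B]$. The first move K pushes $D$ and the second pushes $E$. Here $G_1=A\to B$, $G_2=G_1\to A$ and $G_3=G_2\to G_1$.}\label{table:blocks}
\end{table}

\begin{lemma}\label{lem:rigid}
For every $b$, the assertion $T:p$ is derivable from $\Gamma_b$. In every such derivation, $t_0$ is reached by two moves {\rm K}, all blocks are of type (a) or (b), and the move to $e\cdot t_n$ is {\rm S}. If $t_n$ carries $[A_n,B]$, then $A_n$ is a list, and the last $e$ in $r$ carries $A_n\to B$.
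\end{lemma}
\begin{proof}
Take any derivation of $T:p$ from $\Gamma_b$. The first two moves act on heights $0$ and $1$, so they are K, and $t_0$ carries a list of height $2$. A block changes the height by its number of moves K minus $2$, so by Lemma \ref{lem:block} it never lowers the height. After $t_n$ there are one move and two pops, and the final height is $0$. Hence that move is S, every block has exactly two moves K, and each $t_i$ carries a list $[A_i,B_i]$.

Thus $e\cdot t_n$ carries $[A_n\to B_n,A_n]$. Its first entry is popped by $e$ and its second by $v$. Since $v$ yields only lists, $A_n$ is a list. Therefore $A_n\to B_n$ is an instance of K or S, and $|A_n|<|B_n|$. A block of type (c) would give $|A_i|>|B_i|$. This inequality would persist up to $i=n$, because blocks of types (a) and (b) lengthen the first entry and keep the second. So there is no block of type (c).

For existence, let $A_0=[p,\ldots,p]$ have height $n-\sum_ib_i$, and obtain $A_1,\ldots,A_n$ as in (a) and (b). The $i$th block adds $1+b_i$ to the height of $A_{i-1}$. So $A_n$ is a list of height $2n$ with tail $p$, and $v$ yields it by $2n$ moves K. Put $B=p\to A_n$. Then $t_0$ yields $[A_0,B]$, so $t_n$ yields $[A_n,B]$ and $e\cdot t_n$ yields $[A_n\to B,A_n]$. The first entry is an instance of K, so both pops can be made.\qed
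\end{proof}

The antecedent of $F_n$ propositionally implies $\bigvee_b\bigwedge\Gamma_b$. Hence $F_n$ is a theorem of $\JL_\CS$.

\begin{definition}
A \emph{part} of a derivation is obtained by taking the subderivation that ends in some node, and then turning some of its nodes into hypotheses, deleting everything above them. A \emph{$b$-core} is a part of a derivation of $T:p$ from $\Gamma_b$ that ends in the node for $r$ and is obtained by turning the nodes for $u_1,\ldots,u_n$ into hypotheses. A node of a derivation is \emph{inner} if it is neither the root nor a hypothesis.
\end{definition}

The hypotheses of a core are the nodes for $z$, the $x_i$ and the $u_i$. Its inner nodes are the trunk nodes from $e\cdot z$ to $e\cdot t_n$, the nodes for $e$ attached to the trunk, and the initial node above each of the latter.

\begin{definition}
Every formula is a \emph{code} of the empty word. If $A$ is a code of a binary word $a$, and $q,q'$ are propositional variables, then $(q\to q')\to A$ is a code of $a0$, and $((q\to A)\to q)\to(q\to A)$ is a code of $a1$.

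An assertion $t:H$ \emph{reveals} $b\in\{0,1\}^n$ if $H$ is a list with first entry $H_1$ and last entry $H_2$, and there is a code $C$ of $b$ such that $C=H_1$, or $C=H_2$, or $C\to H_2$ is an instance of {\rm K} or {\rm S}.
\end{definition}

In a code of $a0$ the antecedent of the antecedent is a variable, and in a code of $a1$ it is an implication. In both cases $A$ can be read off. So a formula is a code of at most one word of each length. Since an assertion leaves at most four candidates for $C$, \emph{it reveals at most four words in $\{0,1\}^n$}.

\begin{lemma}\label{lem:reveal}
If $\C$ is a derivation and $\C\sigma$ is a $b$-core for some $\sigma$, then every inner node of $\C$ reveals $b$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:rigid}, every initial node of $\C\sigma$ is $c:H$, where $c\in\{\kk,\sk\}$ and $H$ is an instance of K or S whose antecedent is a list. The corresponding node of $\C$ is also initial, so it is a member $c:H'$ of $\CS$ with $H'\sigma=H$. No constant justifies a propositional variable. Hence $H'$ is an implication, and its antecedent is a list. By Definition \ref{def:cs}, $H'$ is an instance of K or S. It is an instance of the same scheme as $H$, because no formula is an instance of both.

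The hypothesis at the top of the trunk of $\C$ carries a formula that has $p$ as an instance. This formula is a variable, that is, a list of height $0$. It follows that the trunk of $\C$ carries lists and passes through the same moves and pops as that of $\C\sigma$. The computations in Table \ref{table:blocks} depend only on the moves. So the node of $\C$ corresponding to $t_i$ carries $[A'_i,B']$, where $B'$ does not depend on $i$, and $A'_i$ arises from $A'_{i-1}$ by the first row if $b_i=0$ and by the second if $b_i=1$. The formulas $D,E$ that occur in $A'_i$ according to the table are sent to $p$ by $\sigma$, so they are variables. Therefore $A'_n$ is a code of $b$.

The last $e$ of $r$, and the initial node above it, carry $A'_n\to B'$. This is an instance of K or S whose antecedent is a list. So it is a list with first entry $A'_n$, and both nodes reveal $b$.

In the first two rows of the table, every move S and every pop acts on a list of height at least $3$. Hence all trunk nodes from $e\cdot z$ to $t_n$ have last entry $B'$. They reveal $b$, because $A'_n\to B'$ is an instance of K or S. The node $e\cdot t_n$ has last entry $A'_n$, so it reveals $b$ too.

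The remaining inner nodes are those that perform a move from a list $L$ to a list $L'$. They carry $L\to L'$, which is a list with the same last entry as $L'$. This entry is $B'$ or $A'_n$, so they reveal $b$.\qed
\end{proof}

\begin{theorem}[Lower bound]\label{thm:main}
Let $\CS$ be a combinatory constant specification for \JL. Then $F_n$ is a theorem of $\JL_\CS$ of length $O(n)$, and every substitution proof or extended tableau proof of $F_n$ contains at least $2^{n-2}$ different assertions.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sim} it suffices to consider a substitution proof $\pi$. Suppose that $\Sigma=\Sigma(\pi)$ has fewer than $2^{n-2}$ members. Then some $b\in\{0,1\}^n$ is revealed by no member of $\Sigma$. Let $\G$ be the class of derivations that have no $b$-core as a part.

Condition G1 holds because a core has more than one step. For G2, let $\D$ be grafted from $\D_0,\ldots,\D_m$ at nodes in $\Sigma$, and suppose that $\D\sigma\notin\G$. Then $\D$ has a part $\C$ such that $\C\sigma$ is a $b$-core. By Lemma \ref{lem:reveal} and the choice of $b$, no inner node of $\C$ is a grafting point. The conclusion of every step of $\C$ except the last is an inner node, so that step belongs to the same $\D_j$ as the step below it. Hence all steps of $\C$ belong to a single $\D_j$. Then $\C$ is a part of $\D_j$, and $\D_j\sigma\notin\G$. This proves G2.

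Apply Lemma \ref{lem:graft} with $\Gamma=\Gamma_b$ and $V(p)=1$. The formulas $p$, $p\to p$ and $(p\to p)\to p$ are true, so all members of $\Gamma_b$ are true in $X,V$. Thus the antecedent of $F_n$ is true, and therefore $T:p\in X$. This means that some derivation of $T:p$ from $\Gamma_b$ belongs to $\G$. But every such derivation has a $b$-core as a part, a contradiction.\qed
\end{proof}

\subsection{Full constant specifications}

If a constant justifies all tautologies, the analysis of moves fails. A simpler argument is available, because such a constant justifies many tautologies of which no two have a common tautological generalization.

\begin{theorem}[Lower bound]\label{thm:full}
Let $\CS$ be a full constant specification for \JL. For $n\geq2$ there is a theorem of $\JL_\CS$ of length $O(n)$ such that each of its substitution proofs and extended tableau proofs contains at least $2^n$ different assertions.
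\end{theorem}
\begin{proof}
Let $c$ justify all tautologies. Put $A_i^0=p_{i-1}\to p_i$ and $A_i^1=\neg\neg A_i^0$, and consider
\[ \bigwedge_{i=1}^n(x_i:A_i^0\vee x_i:A_i^1)\ \to\ (c\cdot x_1\cdots x_n):(p_0\to p_n). \]
For $b\in\{0,1\}^n$, the consequent has exactly one derivation from $\{x_i:A_i^{b_i}\mid i\leq n\}$. Its initial node is $c:H_b$, where $H_b$ is the tautology
\[ A_1^{b_1}\to(\cdots\to(A_n^{b_n}\to(p_0\to p_n))\cdots). \]
So the formula is a theorem. Given a substitution proof $\pi$ of it, let $\G$ consist of the derivations whose initial nodes are all instances of conclusions of $(ax)$ that lie in $\Sigma(\pi)$. Conditions G1 and G2 are immediate. Lemma \ref{lem:graft}, with all variables true, shows that each $c:H_b$ is an instance of some $c:H\in\Sigma(\pi)\cap\CS$.

Suppose that $H_b=H\sigma$ and $H_{b'}$ are both instances of this $H$, and that $b_i\neq b'_i$. The formulas $A_i^0$ and $A_i^1$ have different main connectives. So $H$ has an occurrence of a variable $q$ whose image under $\sigma$ covers the $i$th antecedent of $H_b$. As $A_i^{b_i}$ occurs only once in $H_b$, the variable $q$ occurs only once in $H$. By changing $\sigma$ at $q$, we see that the result of replacing $A_i^{b_i}$ by $\neg\bot$ in $H_b$ is an instance of $H$. Hence it is justified by $c$. But it contains no assertion, and it is false when exactly $p_0,\ldots,p_{i-1}$ are true, so it is not an axiom. This contradiction shows that different words need different members of $\Sigma(\pi)$. Lemma \ref{lem:sim} gives the claim for tableaux.\qed
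\end{proof}

\section{Upper bounds}\label{sec:upper}

In this section \JL\ is {\sf J}, {\sf JT}, {\sf J4} or \LP. The following bound comes from writing the decision procedure of Kuznets \cite{Kuznets} as a tableau; we include it to show that Theorem \ref{thm:main} is sharp.

A \emph{Mkrtychev model} consists of a valuation and a set $X\supseteq\CS$ of assertions. The set $X$ is closed under $(\cdot)$ and $(+)$ and, if j4 is present, under the step from $t:A$ to ${!t}:t:A$. An assertion $t:A$ is true if it is in $X$ and, when jT is present, $A$ is true. All theorems of $\JL_\CS$ are true in such models \cite{Mkrtychev}, as is checked by induction on proofs.

\begin{theorem}[Upper bound]\label{thm:upper}
Let \JL\ be {\sf J}, {\sf JT}, {\sf J4} or \LP, and let $\CS$ be bounded. Every theorem $F$ of $\JL_\CS$ has a $\JL_\CS$-tableau proof with $2^{O(|F|)}$ symbols.
\end{theorem}
\begin{proof}
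Starting from $\neg F$, apply the propositional rules, and $(T{:})$ if present, once to each node on each branch. Every subformula occurrence of $F$ contributes at most one node to a branch. So the resulting tree has $2^{O(|F|)}$ nodes.

Let $\Theta$ be an open branch. Make exactly the variables on $\Theta$ true, and let $X$ be the least set that contains the assertions on $\Theta$ and meets the conditions for a model. If no member of $X$ occurred negated on $\Theta$, induction on formulas would show that this model satisfies $\Theta$, and hence $\neg F$. So $\Theta$ contains some $\neg t:A$ with $t:A\in X$. Membership in $X$ is witnessed by a tree of closure steps with leaves in $\Theta\cup\CS$. Each step passes to immediate subterms, so this tree has at most $|F|$ nodes. Read from its root, it closes $\Theta$ by $O(|F|)$ applications of $(F\cdot)$, $(F+)$ and $(F!)$.

It remains to bound the formulas in the witness. Keep the term at each node and replace the formula by an unknown. Each step gives one equation between unknowns. The root and the leaves from $\Theta$ equate unknowns with subformulas of $F$, whose variables we treat as constants. Each leaf from $\CS$ is an instance of a member $c:H$ of bounded length, and we equate its unknown with a copy of $H$ in fresh unknowns. This system is solvable and has $O(|F|)$ different subexpressions. Its most general unifier therefore also has $O(|F|)$ different subexpressions \cite{PatersonWegman}, so it assigns formulas of length $2^{O(|F|)}$. Since $\CS$ is schematic, these formulas again form a witness.\qed
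\end{proof}

\begin{corollary}\label{cor:tight}
Let \JL\ be {\sf J}, {\sf JT}, {\sf J4} or \LP, and let $\CS$ be bounded and combinatory. The number of symbols needed in the worst case to prove a theorem of length at most $m$ is $2^{\Theta(m)}$ in each of the following systems: $\JL_\CS$-tableaux, $\JL^{\mathcal T}_\CS$-tableaux, and extended tableau proofs.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:main}, and the upper bound for the first and third systems is Theorem \ref{thm:upper}. In the second system the subformula restrictions are void, so each application of $(F\cdot)$ can be replaced by two cuts and one application of $(T\cdot)$.\qed
\end{proof}

\section{Conclusion}

For combinatory and full constant specifications, no refinement of the subformula property of \cite{Ghari14} can confine proofs to subexponentially many formulas. This remains true after adding cut, lemmas, substitution and finitely many derivable schematic rules. For {\sf J}, {\sf JT}, {\sf J4} and \LP\ with bounded combinatory specifications, the cut-free tableaux already attain the optimal order $2^{\Theta(m)}$.

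Lemma \ref{lem:graft} holds for every schematic specification, but our hard formulas depend on what the constants justify. We do not know whether the lower bound holds for the total specification over every finite axiomatization of classical logic.

\end{document}
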